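\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of fast robust regression with subquadratic samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

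\begin{document}
\maketitle

\begin{abstract}
Adil, B\l{}asiok, Chen and Sridharan studied linear regression with $d$-dimensional Gaussian covariates whose unknown covariance has condition number $\kappa$, when an $\eps$-fraction of the samples is corrupted. They showed that if $\eps\kappa\lesssim1$, then prediction error $O(\sigma\sqrt{\eps\kappa})$ is achievable from $n=\tO(d/\eps^4)$ samples in time $\tO(nd\sqrt\kappa/\eps)$, where $\sigma^2$ is the noise variance. We give a short, self-contained proof of this theorem. The algorithm filters the covariates once and then runs subgradient descent on the absolute loss. Its analysis uses no nets and no fourth moments, and it quotes only three textbook inequalities. It also gives better bounds: $n\ge d/(\eps\kappa)$ samples and time $\tO(nd/\eps)$ suffice, for any noise of finite variance.
\end{abstract}

\section{Introduction}

A single corrupted sample can move the least squares estimator anywhere. Robust regression asks for estimators that remain accurate when a small fraction of the data, covariates included, is chosen by an adversary. We work in the strong contamination model.

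\begin{definition}[Robust linear regression]\label{def:model}
Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $Y=\ip{X,\beta}+\eta$, the vector $X\in\R^d$ is centered with covariance $\Sigma$, and $\eta$ is independent of $X$. An adversary inspects these samples and replaces at most $\eps n$ of them. From the resulting \emph{$\eps$-corrupted} samples $(X_i',Y_i')_{i=1}^n$ we must compute $\widehat\beta$ with small prediction error $\|\widehat\beta-\beta\|_\Sigma$, where $\|u\|_\Sigma^2=u^\top\Sigma u$.
\end{definition}

\paragraph{Fast algorithms for Gaussian covariates.}
Suppose that $X$ is Gaussian, that $\Sigma$ is unknown with condition number $\kappa$, and that $\eta$ has variance $\sigma^2$. The near-linear-time algorithm of \cite{CAT} achieves error $O(\sigma\kappa\sqrt\eps)$ when $\eps\kappa^2\lesssim1$. Jambulapati, Li, Schramm and Tian \cite{JLST} obtained error $O(\sigma\sqrt{\eps\kappa})$ when $\eps\kappa\lesssim1$, with a number of samples quadratic in $d$. The main theorem of Adil, B\l{}asiok, Chen and Sridharan \cite[Theorem 1.2]{ABCS} gives this error from $\tO(d/\eps^4)$ samples.

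Their proof has two layers. The first is a uniform bound on trimmed empirical fourth moments, obtained from two nested nets, a VC inequality and several Bernstein inequalities. The second is the analysis in \cite{JLST} of an algorithm that alternates between least squares and filtering of gradients. That analysis consists of an identifiability argument, a fast filter, a potential argument that bounds the number of alternations, and a separate last phase. This raises a question.
\begin{center}
\emph{Can the theorem be proved without fourth moments and without alternation?}
\end{center}
We show that it can. Of the ingredients just listed we keep only the filter, which we call once and analyze in full.

\begin{theorem}[Fast robust regression for Gaussians]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. In Definition~\ref{def:model}, let $X\sim\cN(0,\Sigma)$ with $\mu I\preceq\Sigma\preceq LI$, let $\kappa=L/\mu$, and let $\eta$ have variance at most $\sigma^2$. If
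\[
\eps\kappa\le c\qquad\text{and}\qquad n\ge\frac d{\eps\kappa},
\]
then Algorithm~\ref{alg:main}, given $n$ $\eps$-corrupted samples, runs in time $\tO(nd/\eps)$ and with probability at least $9/10$ returns $\widehat\beta$ with $\|\widehat\beta-\beta\|_\Sigma=O(\sigma\sqrt{\eps\kappa})$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem 1.2]{ABCS}, which also assumes $\E\eta=0$ and $\E\eta^4=O(\sigma^4)$; see Table~\ref{tab:comparison}. The two lower bounds in \cite{ABCS} are separate results, and we do not treat them.

\begin{table}[ht]
\centering
\caption{Near-linear-time algorithms for Gaussian covariates with unknown covariance}
\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Paper & Samples & Running time & Error & Assumption\\ \hline
\cite{CAT} & $\tO(d/\eps)$ & $\tO(nd\kappa/\eps^6)$ & $\sigma\kappa\sqrt\eps$ & $\eps\kappa^2\lesssim1$\\ \hline
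\cite{JLST} & $\tO(d/\eps)$ & $\tO(nd\sqrt\kappa)$ & $\sigma\kappa\sqrt\eps$ & $\eps\kappa^2\lesssim1$\\ \hline
\cite{JLST} & $\tO(d^2/\eps^3+d/\eps^4)$ & $\tO(nd\sqrt\kappa/\eps)$ & $\sigma\sqrt{\eps\kappa}$ & $\eps\kappa\lesssim1$\\ \hline
\cite{ABCS} & $\tO(d/\eps^4)$ & $\tO(nd\sqrt\kappa/\eps)$ & $\sigma\sqrt{\eps\kappa}$ & $\eps\kappa\lesssim1$\\ \hline
Theorem~\ref{thm:main} & $d/(\eps\kappa)$ & $\tO(nd/\eps)$ & $\sigma\sqrt{\eps\kappa}$ & $\eps\kappa\lesssim1$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Robust regression with filtered covariates.}
The idea of filtering the covariates and then running a classical robust estimator is due to Pensia, Jog and Loh \cite{PJL}. They also take differences of samples to symmetrize the noise. For $\frac12I\preceq\Sigma\preceq2I$ they obtain error $O(\sigma\sqrt\eps)$ with the Huber loss. Their bound for the absolute loss, which allows dependent noise, is of the order of the noise level.

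The closest result with explicit dependence on $\kappa$ is that of Sasai and Fujisawa \cite{SF}. They choose weights that minimize the top eigenvalue of the empirical second moment, run Huber regression, and control the outliers by the same Cauchy--Schwarz step that we use. Their algorithm runs in polynomial time, and their error bound is Euclidean; converted to prediction error, it scales as $\kappa\sqrt\eps$. Liu and Novikov \cite{LN} analyze filtering followed by Huber regression in the prediction norm, for sparse $\beta$ and again in polynomial time. Our contribution is to show that this approach gives the whole theorem of \cite{ABCS}, running time included, by a short argument.

\paragraph{Fast filtering.}
Lemma~\ref{lem:filter} is not new; a routine of the same kind appears in \cite[Section 2.5]{JLST}. Our proof of it combines the downweighting step of Dong, Hopkins and Li \cite{DHL} with the trace-power potential of \cite[Section 2.3]{DKKLT}, which rests on a trace inequality from \cite{JLT}.

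\paragraph{Subgradient methods.}
Our geometrically decreasing step sizes and their analysis follow Goffin \cite{Gof}. Shen, Li, Cai and Xia \cite{SLCX} study fast subgradient methods for regression with heavy-tailed noise.

\section{Technical Overview}

At the point $\beta+u$, the gradient of the squared loss on a sample contains the term $\ip{X,u}X$. To filter such gradients one must control $\sum_i\ip{X_i,u}^2X_iX_i^\top$ for every $u$, and one must filter again whenever $u$ changes. This is the source of both the fourth moments and the alternation. The gradient of the absolute loss is $\pm X$ wherever it exists, so a single filter applied to the covariates serves every $u$.

After filtering, the covariates have second moment $O(L)\cdot I$. By Cauchy--Schwarz, the outliers then change the increment of the loss from $\beta$ to $\beta+u$ by at most $O(\sqrt{\eps L})\|u\|\le O(\sqrt{\eps\kappa})\|u\|_\Sigma$. On the ellipsoid $\|u\|_\Sigma=r$, the clean loss exceeds its value at $\beta$ by at least a constant times $r^2/\sigma$. This dominates once $r$ is a large multiple of $\sigma\sqrt{\eps\kappa}$.

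By convexity, the loss keeps growing outside the ellipsoid, with Euclidean slope at least of order $\sqrt{\eps\kappa\mu}=\sqrt{\eps L}$. Its Lipschitz constant is $O(\sqrt L)$. The ratio of the two is of order $\sqrt\eps$, so subgradient descent halves a bound on the distance to $\beta$ every $O(1/\eps)$ steps. One growth inequality, \eqref{eq:growth} below, therefore gives both the error and the running time.

\section{Preliminaries}

\subsection{Organization}
Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:fourth}, which that proof does not use, gives a short derivation of the fourth-moment bound of \cite{ABCS}.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. Running time counts arithmetic operations.

The algorithm receives $\eps,\mu,L,\sigma>0$ and a bound $R\ge\|\beta\|_\Sigma$. Remark~\ref{rem:R} shows how to compute $R$ from the data. As in \cite[Section 2.1]{JLST}, from which \cite{ABCS} inherit their running time, $\tO$ hides logarithms of the problem parameters, including the ratio of the initial distance to the target error.

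\section{Fast Robust Regression for Gaussian Distributions}\label{sec:main}

\subsection{Concentration Inequalities}

\begin{fact}[{Gaussian matrices \cite[Theorem II.13]{DS}}]\label{fact:gauss}
If $Z$ is an $m\times d$ matrix with independent $\cN(0,1)$ entries and $t\ge0$, then $\Prob[\|Z\|>\sqrt m+\sqrt d+t]\le e^{-t^2/2}$.
\end{fact}

\begin{fact}[{Chi-squared tails \cite[Example 2.11]{Wai}}]\label{fact:chi}
If $\Pi$ is a $k\times d$ matrix with independent $\cN(0,1/k)$ entries and $v\in\R^d$ is fixed, then $\frac12\|v\|^2\le\|\Pi v\|^2\le\frac32\|v\|^2$ with probability at least $1-2e^{-k/32}$.
\end{fact}

\begin{fact}[{Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SB}}]\label{fact:contraction}
Let $(x_i,\xi_i)_{i=1}^m$ be i.i.d.\ with $\E\|x_i\|<\infty$, and let $U\subset\R^d$ be compact. Let $H(u)=\frac1m\sum_if(\ip{x_i,u},\xi_i)$, where each $f(\cdot,\xi)$ is $1$-Lipschitz and vanishes at $0$. Then, for independent uniform signs $s_i$,
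\[
\E\sup_{u\in U}\big(\E H(u)-H(u)\big)\le2\,\E\sup_{u\in U}\frac1m\sum_is_i\ip{x_i,u}.
\]
\end{fact}

\subsection{The Algorithm}

We take $c=10^{-7}$, making no attempt to optimize constants, and set
\[
m=\lfloor n/2\rfloor,\qquad\delta=\sqrt{3\eps\kappa},\qquad r=700\,\sigma\delta,\qquad\gamma=\sqrt{3\eps}/8 .
\]
Since $n\le3m$, the hypotheses give $d/m\le\delta^2$, $m\ge10^6$ and $r\le\sigma$.

For $i\in[m]$ let $x_i=(X_{2i}-X_{2i-1})/\sqrt2$. Define $y_i,\xi_i,x_i',y_i'$ in the same way from $Y,\eta,X',Y'$. The pairs $(x_i,\xi_i)$ are i.i.d., $x_i\sim\cN(0,\Sigma)$ is independent of $\xi_i$, and $y_i=\ip{x_i,\beta}+\xi_i$. Let $B$ be the set of $i$ with $(x_i',y_i')\ne(x_i,y_i)$, and let $G=[m]\setminus B$. Then $|B|\le3\eps m$.

We need two lemmas, which are proved in Sections~\ref{sec:clean} and~\ref{sec:filter}.

\begin{lemma}[Growth of the clean loss]\label{lem:clean}
Let $H(u)=\frac1m\sum_{i=1}^m\big(|\xi_i-\ip{x_i,u}|-|\xi_i|\big)$. With probability at least $0.95$, we have $H(u)\ge12\,\delta r$ for all $u$ with $\|u\|_\Sigma=r$.
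\end{lemma}

\begin{lemma}[Filter]\label{lem:filter}
Let $a_1,\dots,a_m\in\R^d$ with $m\ge2d$. Suppose that $\sum_{i\in G}a_ia_i^\top\preceq I$ for some unknown partition $[m]=G\cup B$. In time $O(md\log^4m)$, a randomized algorithm finds $w\in[0,1]^m$ such that, with probability at least $0.99$,
\[
\sum_{i\in G}(1-w_i)\le|B|\qquad\text{and}\qquad\sum_{i=1}^mw_ia_ia_i^\top\preceq16I.
\]
\end{lemma}

\begin{algorithm}\label{alg:main}\leavevmode
\begin{enumerate}
\item Apply Lemma~\ref{lem:filter} to $a_i=x_i'/\sqrt{4Lm}$ to obtain $w$. Let $F(\theta)=\frac1m\sum_iw_i\,|y_i'-\ip{x_i',\theta}|$.
\item Let $\theta_0=0$, $\rho_t=(1-\gamma^2)^{t/2}R/\sqrt\mu$ and $T=\lceil2\gamma^{-2}\log(2+R/(\gamma r))\rceil$. For $0\le t<T$ set
\[
g_t=\frac1{8\sqrt L\,m}\sum_iw_i\sign\big(\ip{x_i',\theta_t}-y_i'\big)\,x_i',
\qquad\theta_{t+1}=\theta_t-\gamma\rho_tg_t.
\]
\item Return a point among $\theta_0,\dots,\theta_T$ with the smallest value of $F$.
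\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

Each descent step costs $O(nd)$, and $\gamma r\ge\sigma\eps$. The total time is therefore
\[
O\Big(nd\log^4n+\frac{nd}\eps\log\Big(2+\frac R{\sigma\eps}\Big)\Big).
\]
Apply Fact~\ref{fact:gauss} with $t=\sqrt m/2$ to the matrix with rows $\Sigma^{-1/2}x_i$. With probability at least $0.99$,
\begin{equation}\label{eq:second}
\frac1m\sum_{i=1}^mx_ix_i^\top\preceq4\Sigma\preceq4LI,
\end{equation}
and in that case the hypothesis of Lemma~\ref{lem:filter} holds. So with probability at least $0.93$ we have \eqref{eq:second} and the conclusions of both lemmas. The rest of the proof is deterministic.

\paragraph{Growth of the corrupted loss.}
By Cauchy--Schwarz and Lemma~\ref{lem:filter}, every $S\subseteq[m]$ and $u\in\R^d$ satisfy
\begin{equation}\label{eq:cs}
\frac1m\sum_{i\in S}w_i|\ip{x_i',u}|\le8\sqrt{L|S|/m}\;\|u\|.
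\end{equation}
Taking $S=[m]$ shows that $F$ is $8\sqrt L$-Lipschitz. Let $\ell_i$ be the weight that the clean sample $i$ has lost: $\ell_i=1-w_i$ for $i\in G$ and $\ell_i=1$ for $i\in B$. Then $\sum_i\ell_i\le2|B|\le6\eps m$. For $\|u\|_\Sigma=r$ we obtain
\begin{align*}
F(\beta+u)-F(\beta)
&\ge H(u)-\frac1m\sum_{i=1}^m\ell_i|\ip{x_i,u}|-\frac1m\sum_{i\in B}w_i|\ip{x_i',u}|\\
&\ge12\,\delta r-2\sqrt{6\eps}\,\|u\|_\Sigma-8\sqrt{3\eps L}\,\|u\|\\
&\ge(12-3-8)\,\delta r=\delta r.
\end{align*}
The first line is the triangle inequality. The second uses, in order, Lemma~\ref{lem:clean}, Cauchy--Schwarz with \eqref{eq:second}, and \eqref{eq:cs}. The third uses $\kappa\ge1$ and $\sqrt\mu\|u\|\le\|u\|_\Sigma$. Since $F$ is convex along each ray from $\beta$,
\begin{equation}\label{eq:growth}
F(\beta+u)-F(\beta)\ge\delta\|u\|_\Sigma\qquad\text{whenever }\|u\|_\Sigma\ge r.
\end{equation}

\paragraph{Descent.}
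Call $\theta$ \emph{good} if $F(\theta)<F(\beta)+\delta r$. By \eqref{eq:growth}, a good point satisfies $\|\theta-\beta\|_\Sigma<r=O(\sigma\sqrt{\eps\kappa})$. The output is good as soon as some iterate is good, so suppose for contradiction that none is.

Write $u_t=\theta_t-\beta$. Then $F(\theta_t)-F(\beta)\ge\delta\|u_t\|_\Sigma$ for every $t$: this is \eqref{eq:growth} if $\|u_t\|_\Sigma\ge r$, and otherwise it holds because $\theta_t$ is not good. The vector $8\sqrt L\,g_t$ is a subgradient of $F$ at $\theta_t$. Hence $\|g_t\|\le1$ and
\[
\ip{g_t,u_t}\ge\frac{F(\theta_t)-F(\beta)}{8\sqrt L}\ge\frac{\delta\sqrt\mu}{8\sqrt L}\,\|u_t\|=\gamma\|u_t\|.
\]
We show by induction that $\|u_t\|\le\rho_t$. This holds for $t=0$ by the choice of $R$. For the inductive step,
\[
\|u_{t+1}\|^2\le\|u_t\|^2-2\gamma^2\rho_t\|u_t\|+\gamma^2\rho_t^2\le\max\{\gamma^2,1-\gamma^2\}\,\rho_t^2=\rho_{t+1}^2,
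\]
because the middle expression is convex in $\|u_t\|\in[0,\rho_t]$ and so is largest at an endpoint. The choice of $T$ gives $\rho_T<\gamma r/\sqrt\mu$. Therefore $F(\theta_T)-F(\beta)\le8\sqrt L\,\rho_T<\delta r$. So $\theta_T$ is good, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:clean}}\label{sec:clean}

Since $\xi_i$ is a difference of two i.i.d.\ variables, its characteristic function $\varphi(t)=|\E e^{\mathrm it\eta/\sqrt2}|^2$ is nonnegative. Also $\varphi(t)=\E\cos(t\xi_i)\ge1-\sigma^2t^2/2\ge1/2$ for $0\le t\le1/\sigma$. If $\|u\|_\Sigma=r$, then $\xi_i-\ip{x_i,u}$ has characteristic function $\varphi(t)e^{-r^2t^2/2}$. The classical identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}\,dt$ now gives
\[
\E H(u)=\frac2\pi\int_0^\infty\varphi(t)\,\frac{1-e^{-r^2t^2/2}}{t^2}\,dt
\ge\frac2\pi\int_0^{1/\sigma}\frac12\cdot\frac{r^2}4\,dt=\frac{r^2}{4\pi\sigma}\ge52\,\delta r,
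\]
where we used $r\le\sigma$ and $1-e^{-s}\ge s/2$ for $s\in[0,1]$.

Let $\Delta=\sup_{\|u\|_\Sigma\le r}(\E H(u)-H(u))$, which is nonnegative because $H(0)=0$. By Fact~\ref{fact:contraction},
\[
\E\Delta\le2r\,\E\Big\|\frac1m\sum_is_i\Sigma^{-1/2}x_i\Big\|\le2r\sqrt{d/m}\le2\,\delta r.
\]
By Markov's inequality, $\Delta\le40\,\delta r$ with probability at least $0.95$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{sec:filter}

Indices with $\|a_i\|>1$ lie in $B$. Give them weight $0$ and ignore them from now on, and give all other indices weight $1$. Let
\[
p=\lceil2\log(2d)\rceil,\qquad q=2p+1,\qquad J=\lceil q\log_2m\rceil,\qquad k=\lceil32\log(400mJ)\rceil.
\]
Repeat the following round $J$ times.
\begin{enumerate}
\item Let $M=\sum_iw_ia_ia_i^\top$. Draw a fresh $\Pi$ as in Fact~\ref{fact:chi}. Compute $W=\Pi M^p$ and the scores $\tau_i=\|Wa_i\|^2/\|W\|_F^2\in[0,1]$, with $\tau_i=0$ if $W=0$.
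\item While $\sum_iw_i\tau_i>2$, multiply every $w_i$ by $1-\tau_i$.
\end{enumerate}

\paragraph{Lost weight.}
The hypothesis gives $\sum_{i\in G}\tau_i\le1$. So each pass of the loop removes total weight more than $2$, of which at most $1$ comes from $G$. Thus $G$ loses no more weight than $B$ does, and $B$ can lose at most $|B|$.

\paragraph{Running time.}
For the same reason, the loop makes at most $m/2$ passes. After $s$ passes the weights are $w_i(1-\tau_i)^s$, so binary search on $s$ carries out the loop in time $O(m\log^2m)$. Multiplying a vector by $M$ costs $O(md)$ without forming $M$, so the scores cost $O(kp\,md)$. The $J$ rounds together take time $O(md\log^4m)$.

\paragraph{Spectral bound.}
By Fact~\ref{fact:chi} and a union bound, with probability at least $0.99$ the following holds in every round: $\Pi$ changes the squared length of each vector $M^pa_i$, and of each column of $M^p$, by a factor in $[\frac12,\frac32]$. Assume this event.

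Consider a round that turns $w,M$ into $w',M'$, so that $0\preceq M'\preceq M$. If $v$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, then $\lambda^{2p}\le(v^\top Mv)^{2p}\le v^\top M^{2p}v$ by Jensen's inequality. Multiplying by $\lambda$ and summing over an orthonormal eigenbasis gives the first inequality in
\[
\tr\big((M')^q\big)\le\tr(M'M^{2p})=\sum_iw_i'\|M^pa_i\|^2\le2\sum_iw_i'\|Wa_i\|^2\le4\|W\|_F^2\le6\tr(M^{q-1}).
\]
The other three come from the assumed event and the stopping rule $\sum_iw_i'\tau_i\le2$. Since $6\lambda^{q-1}\le\frac12(\lambda^q+12^q)$ for all $\lambda\ge0$, we get
\[
\tr\big((M')^q\big)\le\tfrac12\tr(M^q)+\tfrac12\,d\cdot12^q.
\]
Initially $\tr(M^q)\le(\tr M)^q\le m^q\le2^J$. After $J$ rounds, therefore,
\[
\|M\|^q\le\tr(M^q)\le1+d\cdot12^q\le16^q,
\]
where the last step uses $(4/3)^q\ge2d$. \qed

\begin{remark}[Computing $R$]\label{rem:R}
If no bound on $\|\beta\|_\Sigma$ is given, let $R$ be four times a median of $|y_1'|,\dots,|y_m'|$. Conditioning on $\xi_i$ and bounding the Gaussian density gives $\Prob[|y_i|<\|\beta\|_\Sigma/4]\le1/5$. Chebyshev's inequality gives $\Prob[|y_i|>3(\|\beta\|_\Sigma+\sigma)]\le1/9$. As $m\ge10^6$, a second use of Chebyshev's inequality shows that, with probability at least $0.99$, each of these two events occurs for at most $m/4$ indices. Since $|B|<m/4$, we then have $\|\beta\|_\Sigma\le R\le12(\|\beta\|_\Sigma+\sigma)$. The descent argument is deterministic, so the error and time bounds hold together with probability at least $0.92$.
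\end{remark}

\section{Conclusion}

The guarantee of \cite{ABCS} follows from one filtering step and one growth inequality for the absolute loss. The condition number enters the error only through the inequality $LI\preceq\kappa\Sigma$, applied once to the filtered outliers. This accounts for both the rate $\sigma\sqrt{\eps\kappa}$ and the assumption $\eps\kappa\lesssim1$. The argument says nothing about the regime $\eps\kappa\gg1$, which \cite{ABCS} pose as an open problem.

\appendix
\section{Trimmed Fourth Moments without Nets}\label{app:fourth}

The new ingredient in \cite{ABCS} is their Theorem 5.4, which they substitute for Lemma 19 of \cite{JLST}. Our proof does not need it. For readers interested in the algorithm of \cite{JLST} itself, we show that it too has a short proof. The idea of splitting a vector of marginals into a regular part and a peaky part is used, for example, by Mendelson \cite{Men}.

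\begin{fact}[{Chevet's inequality \cite[Theorem 8.7.1]{Ver}}]\label{fact:chevet}
Let $Z$ be an $n\times d$ matrix with independent $\cN(0,1)$ entries, let $g\sim\cN(0,I_n)$, and let $N$ be a norm on $\R^n$. For an absolute constant $C_0$,
\[
\E\max_{\|u\|\le1}N(Zu)\le C_0\Big(\E N(g)+\sqrt d\,\max_{\|y\|\le1}N(y)\Big).
\]
\end{fact}

\begin{theorem}\label{thm:fourth}
There is an absolute constant $C$ such that the following holds. Let $X_1,\dots,X_n\sim\cN(0,\Sigma)$ be independent, with $\Sigma\succ0$ and $n\ge d$. With probability at least $0.99$, for every $u\in\R^d$ there is $S_u\subseteq[n]$ such that
\[
|S_u|\ge n-Cd\qquad\text{and}\qquad\sum_{i\in S_u}\ip{X_i,u}^2X_iX_i^\top\preceq Cn\|u\|_\Sigma^2\,\Sigma.
\]
\end{theorem}

If $\eps\le1/2$ and $n\ge Cd/\eps^2$, then $|S_u|\ge(1-\eps^2)n\ge n/2$. Dividing by $|S_u|$ and using $\Sigma\preceq LI$ gives \cite[Theorem 5.4]{ABCS}, with fewer samples.

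\begin{proof}
After a linear change of variables we may assume $\Sigma=I$, and by scaling we may assume $\|u\|=1$. Let $Z$ have rows $X_i$, and consider the norm
\[
N(y)=\min_{y=a+b}\big(n^{-1/4}\|a\|_4+d^{-1/2}\|b\|\big).
\]
We have $\E N(g)\le n^{-1/4}\E\|g\|_4\le3^{1/4}$ and $N(y)\le\|y\|/\sqrt d$. By Fact~\ref{fact:chevet} and Markov's inequality, there is an absolute constant $K$ such that, with probability at least $0.99$, every unit vector $u$ admits a decomposition
\[
Zu=a+b,\qquad\|a\|_4\le Kn^{1/4},\qquad\|b\|\le K\sqrt d.
\]
Let $S_u=\{i:a_i^2\le n/d,\ |b_i|\le1\}$. This set omits at most $K^4d^2/n+K^2d\le(K^4+K^2)d$ indices. Let $z$ equal $Zu$ on $S_u$ and $0$ elsewhere. Then $\|z\|_4\le(K+1)n^{1/4}$ and $\|z\|_\infty\le2\sqrt{n/d}$. For any unit vector $v$, decompose $Zv=a'+b'$ in the same way. The triangle inequality and H\"older's inequality give
\[
\Big(\sum_{i\in S_u}\ip{X_i,u}^2\ip{X_i,v}^2\Big)^{1/2}\le\|z\|_4\|a'\|_4+\|z\|_\infty\|b'\|\le K(K+3)\sqrt n.\qedhere
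\]
\end{proof}

\end{document}
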